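# Constraint-based Causal Discovery from a Near-Linear Number of Small Overlapping Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument that records $k$ variables at a time needs about $(n/k)^2$ runs to bring together every pair out of $n$ variables. Algorithms that combine overlapping data sets can sometimes settle the relation between two variables that were never measured together. We show that such inferences can replace almost all of these runs, and we characterize the sparse systems in which they can.

We present algorithm MOSAIC, which chooses experiments in polylogarithmically many rounds. It uses only an oracle of conditional independence and makes no parametric assumptions. For every semi-Markov causal model of bounded degree, it finds all direct causal relations with $\tilde O(n/k+n\gamma/k^2)$ experiments. Here $\gamma$ is the least number of variables such that every other variable is marginally dependent on one of them. With $\tilde O(n/k+nt/k^2)$ experiments, where $t$ is the number of childless variables, it also finds every adjacency due to latent confounding.

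Both bounds are optimal in the worst case, up to logarithmic factors. Moreover, for every individual model, even a design chosen with knowledge of the truth needs about $\gamma^2/k^2$ and $t^2/k^2$ experiments, respectively. The savings are impossible in general if the design is fixed in advance or if feedback is allowed.

## 1. Introduction

Many systems have far more variables than can be recorded on one sample. They are studied through a series of experiments, each of which measures a small panel of variables and manipulates some of them. The causal structure must then be assembled from overlapping views.

Triantafillou and Tsamardinos (2015) gave an algorithm for this task, COmbINE, motivated in part by mass cytometers that record about 30 proteins per run. It reports the features shared by all semi-Markov causal models (**SMCMs**) that fit the data sets. Its most striking conclusions concern variables that never appear in the same data set.

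Such conclusions have been demonstrated through examples and simulations. This leaves open how far they reach. If they are rare, learning a large system still requires a number of experiments quadratic in its size. If they can be produced systematically, a small instrument can map a large system at nearly the cost of measuring each variable once.

We show that they can be produced systematically. Suppose we randomize the known causes of a variable $v$ and condition on them. An overlooked cause $u$ then makes $v$ dependent on the variables that remain dependent on $u$. *One observed independence can therefore exclude a very large number of edges into $v$.* The difficulty is to find such experiments without knowing the graph, and to locate the overlooked cause when a dependence appears.

Algorithm MOSAIC does both. Its cost depends on the number $\gamma$ of variables needed to be marginally dependent with all the others. We have $\gamma=1$ for a cascade driven by one stimulus, for a system that converges on one outcome, and for a system in which many inputs reach many outputs through one mediator. For bounded degree and bounded $\gamma$, MOSAIC needs only $\tilde O(n/k)$ experiments, so only $\tilde O(nk)$ pairs are ever measured together. Nevertheless, every SMCM that fits the outcomes, sparse or not, has the directed edges that the algorithm reports.

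Conversely, when $\gamma$ is proportional to $n$, every design needs order $(n/k)^2$ experiments. For bounded degree and panel size, this gives a dichotomy: the direct causal relations can be determined with $n^{2-\Omega(1)}$ experiments exactly when $\gamma\le n^{1-\Omega(1)}$. When confounded pairs are sought as well, the number of childless variables takes the place of $\gamma$.

Section 2 discusses earlier work. Section 3 fixes the model and introduces the auxiliary graph on which we operate. Section 4 converts experiments into reachability queries, presents the algorithm and proves its guarantees. Section 5 gives the lower bounds, and Section 6 concludes. Lemmas and propositions are proved in Appendix A.

## 2. Related Work

One line of work takes the data sets as given. Tillman et al. (2008) and Triantafillou et al. (2010) combine observational data over overlapping variables. Hyttinen et al. (2013) and Triantafillou and Tsamardinos (2015) also admit manipulations. These methods compute what a collection of data sets implies, but do not bound how many are needed. For linear models without faithfulness, Hyttinen et al. (2012) show that a *pair condition* is sufficient and, in the worst case, necessary: for every ordered pair, some experiment manipulates the first variable and observes the second. They also show by example that faithfulness can exclude an edge between variables never measured together.

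A second line chooses the experiments but measures all variables in each. Kocaoglu et al. (2017) learn bounded-degree graphs with latent confounders from polylogarithmically many manipulations; see also Addanki et al. (2020). Our Lemma 3, which extracts information from a single panel, adapts their use of random manipulation sets.

A third line reconstructs graphs from queries about a few nodes. Bello and Honorio (2018) implement *path queries* by manipulations and learn causal Bayesian networks with quadratically many of them. Near-linear bounds are known for bounded-degree trees (Wang and Honorio, 2016) and for multitrees with few roots (Afshar and Goodrich, 2022). However, a tree with one extra edge can already require quadratically many path queries (Janardhanan and Reyzin, 2020; Afshar and Goodrich, 2022). Lugosi et al. (2021) recover generic undirected Gaussian models of bounded degree and treewidth from near-linearly many covariances.

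We borrow several tools. Splitting a graph by sampled descendant counts follows Afshar and Goodrich (2022). Lemma 6 is a form of interactive graph search (Tao et al., 2019). The doubled graph of Section 3.3 is a variant of the construction of Sullivant et al. (2010). Disjoint chains are a standard hard instance for sorting partial orders (Daskalakis et al., 2011).

We know of no earlier subquadratic guarantee for nonparametric causal discovery with panels of bounded size beyond these restricted graph classes.

## 3. Mixed Causal Models and Small Experiments

### 3.1 Semi-Markov Causal Models

An SMCM $\mathcal S$ over a set $V$ of $n$ variables has directed edges, which form no directed cycle, and bi-directed edges, which represent latent confounding. A pair may carry both kinds. A bi-directed edge is **pure** if its pair carries no directed edge.

Variables joined by any edge are **adjacent**. The **degree** of $\mathcal S$ is the largest number of variables adjacent to one variable. A **source** has no parents and a **sink** has no children. We write $\mathrm{An}(R)$ and $\mathrm{De}(R)$ for the ancestors and descendants of a set $R$, both including $R$. A set is **ancestral** if it contains all ancestors of its members.

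An interior variable of a path is a **collider** if both of its edges on the path have an arrowhead at it. A path is **m-connecting** given $Z$ if no non-collider is in $Z$ and every collider is in $\mathrm{An}(Z)$. Two variables are **m-separated** given $Z$ if no such path joins them. A **trek** is a path without colliders, that is, a path that is m-connecting given the empty set.

**Definition 1 (domination number).** A set $R$ **dominates** a variable $x$ if $x\in R$ or a trek joins $x$ to a member of $R$. We write $\gamma(\mathcal S)$ for the least size of a set that dominates all variables, and $t(\mathcal S)$ for the number of sinks.

The sinks dominate $V$, and so do the sources. Hence $\gamma$ is at most the smaller of their numbers, and it can be far smaller. For example, join a binary tree directed towards its root with an equally large one directed away from the same root. The result has about $n/4$ sources and $n/4$ sinks, but $\gamma=1$.

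### 3.2 Manipulations over small panels

An **experiment** is a pair $(O,I)$ with $I\subseteq O\subseteq V$ and $|O|\le k$. The **panel** $O$ is measured, and the variables in $I$ are independently randomized. The manipulated graph $\mathcal S^I$ is obtained by deleting every edge with an arrowhead in $I$.

The **outcome** of the experiment is the list of m-separations among the variables of $O$ in $\mathcal S^I$. Under the causal Markov and faithfulness conditions for the manipulated models, these are the conditional independencies of the sampled distribution. This is the oracle setting of Triantafillou and Tsamardinos (2015).

A **design** is a list of experiments. It **determines** a feature of $\mathcal S$ if every SMCM over $V$ with the same outcomes has that feature. The competing SMCMs are not required to be sparse. Determined features are those that COmbINE calls *solid*.

For the lower bounds we use a standard fact (Verma and Pearl, 1990; Richardson et al., 2023): *the m-separations among $O$ depend only on the latent projection onto $O$.* For distinct $x,y\in O$, the projection records two things:

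- whether there is a directed path from $x$ to $y$ with interior outside $O$;
- whether there is a trek between them with interior outside $O$ and arrowheads at both ends.

### 3.3 Correspondence between SMCMs and trek graphs

The **trek graph** $\mathcal T$ of $\mathcal S$ has two nodes $v$ and $v^*$ for each variable $v$, called its **copies**. Its edges are:

- $x\to y$ and $y^*\to x^*$, for each edge $x\to y$ of $\mathcal S$;
- $v^*\to v$, for each variable $v$;
- $x^*\to y$ and $y^*\to x$, for each pure edge $x\leftrightarrow y$ of $\mathcal S$.

No edge leads from an unstarred node to a starred one, so $\mathcal T$ is acyclic. We write $A^*=\{a^*:a\in A\}$, and $\mathcal T[D]$ for the subgraph induced by $D$.

A set of variables $K$ **blocks** both copies of each of its members. We write $p\leadsto_K q$ if $\mathcal T$ has a directed path from $p$ to $q$, possibly of length zero, with no blocked node. We omit $K$ when it is empty.

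**Proposition 2.** *Let $x,y\notin K$ be distinct variables.*

1. *$x\leadsto_K y$ and $y^*\leadsto_K x^*$ each hold if and only if $\mathcal S$ has a directed path from $x$ to $y$ avoiding $K$.*
2. *$x^*\leadsto_K y$ holds if and only if $\mathcal S$ has a trek between $x$ and $y$ avoiding $K$. The trek can be chosen to use only variables that have a copy on the given path of $\mathcal T$.*
3. *Distinct parents of a node of $\mathcal T$ are copies of distinct variables.*

**Proof.** See Appendix A. ∎

## 4. Learning causal structure from adaptively chosen experiments over small overlapping panels

Experiments are performed in **rounds**, and those of one round may depend on the outcomes of earlier rounds. The algorithm has two integer parameters $d,w\ge1$, and we assume $d+2\le k\le n$ and $w=O(n)$. The notation $O_d$ hides factors polynomial in $d$. The notation $\tilde O$ hides factors polynomial in $d$ and $\log n$.

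### 4.1 Conversion to reachability queries

A **query** asks whether $p\leadsto_K q$, where $|K|\le d$. It involves at most $d+2$ variables. A large panel can hold many queries, but the manipulations made for one may cut the paths examined by another. The next lemma removes this interference.

**Lemma 3.** *For every panel $W$ there are $O(d^3\log k)$ experiments on $W$, chosen without knowledge of $\mathcal S$, whose outcomes answer all queries whose variables lie in $W$. This holds for every SMCM.*

**Proof.** See Appendix A. ∎

To share panels efficiently, we group the queries. A **probe** is a pair $(z,K)$ consisting of a node and a set of at most $d$ variables. A **batch** $(X,P)$ consists of a set of nodes and a set of probes. It asks whether $x\leadsto_K z$ and whether $z\leadsto_K x$, for all $x\in X$ and $(z,K)\in P$. A round is **cheap** if it consists of batches $(X_j,P_j)$ with

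$$\sum_j(|X_j|+|P_j|)=O_d(n),\qquad \sum_j|X_j|\,|P_j|=O_d(nw).$$

**Lemma 4.** *A cheap round can be carried out with $O_d\big((n/k+nw/k^2)\log k\big)$ experiments.*

**Proof.** See Appendix A. ∎

It therefore suffices to learn the structure in few cheap rounds.

### 4.2 Algorithm MOSAIC

Algorithm **MOSAIC** (Multi-round Overlapping Small-panel Adaptive Identification of Causes) learns suitable parts of $\mathcal T$ by divide and conquer.

A set $D$ of nodes is **convex** if every directed path between two of its nodes stays in $D$. It is **admissible** if, in addition:

- $\mathcal T[D]$ has at most $w$ sources;
- every node of $D$ has at most $w$ children in $D$;
- every node of $D$ has at most $d$ parents in $D$, not counting its own starred copy.

An **ordered partition** of $D$ is a partition $D_1,\dots,D_m$ in which no edge leads to an earlier part.

Algorithm 1 computes such a partition using only queries with $K=\emptyset$. It looks for a lowest node with many descendants, and divides those descendants among randomly found sources. The numbers $\ell$ and $\tau$ are sufficiently large constant multiples of $\log n$.

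> **Algorithm 1: Split$(D)$**
>
> 1. Draw $\ell$ nodes from $D$, uniformly and independently. Call a node of $D$ *heavy* if more than a third of the draws are its proper descendants.
> 2. If no node is heavy, set $U=D$. Otherwise start at a heavy node and, $\tau$ times, move to a uniformly chosen heavy proper descendant if there is one. Let $U$ be the set of proper descendants in $D$ of the final node.
> 3. Draw $8w$ nodes from $U$, uniformly and independently. Move each of them independently, $\tau$ times, to a uniformly chosen proper ancestor in $U$ if there is one. Call the results $r_1,\dots,r_{8w}$.
> 4. Label the nodes of $D\setminus U$ with $-1$. Label $x\in U$ with the largest $i$ such that $r_i\leadsto x$, or with $0$ if there is none.
> 5. Return the nonempty label classes in increasing order.

**Lemma 5.** *If $D$ is convex, Split returns an ordered partition into convex sets. If $D$ is admissible and $|D|\ge2$, the parts are admissible and have at most $10w$ sources in total. In that case, with probability at least $1/2$, every part has at most $3|D|/4$ nodes.*

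**Proof.** See Appendix A. ∎

Once the graph inside each part is known, it guides the search for edges between parts.

**Lemma 6.** *Let $H$ be a known directed acyclic graph with at most $2n$ nodes, and let $Y$ be an unknown ancestral set of $H$. Given one member of $Y$, one can find a member with no child in $Y$ in $O(\log n)$ steps. Each step tests the membership of one node, the pivot, and of its children.*

**Proof.** See Appendix A. ∎

Algorithm 2 finds the parents of a node $z$. It always searches the *last* earlier part that still influences $z$. For this reason it needs no edges between other parts, and it can run for all $z$ at once.

> **Algorithm 2: FindParents$(z)$**
>
> Input: an ordered partition $D_1,\dots,D_m$ of $D$, the graphs $\mathcal T[D_i]$, and a node $z\in D_j$.
>
> 1. Record the parents of $z$ in $D_j$. Let $K$ be the set of their variables.
> 2. Let $X$ consist of the sources of all the graphs $\mathcal T[D_i]$, and the children that blocked nodes have in their own parts. Ask whether $x\leadsto_K z$ for each $x\in X$.
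> 3. If no node of $X$ in a part before $D_j$ gives a positive answer, stop. Otherwise let $D_i$ be the last part before $D_j$ that contains one.
> 4. Let $H$ be $\mathcal T[D_i]$ without its blocked nodes. Apply Lemma 6 to $Y=\{y\in H:y\leadsto_K z\}$.
> 5. Record the resulting node as a parent of $z$, add its variable to $K$, and return to Step 2.

**Lemma 7.** *Let $D$ be convex, and suppose that $z$ is starred or that $z^*\notin D$. Then FindParents records exactly the parents of $z$ in $D$.*

**Proof.** See Appendix A. ∎

The condition on $z$ is needed because the parent $z^*$ cannot be blocked without blocking $z$. We therefore say that $D$ is **prepared** if the parents in $D$ of $v$ are already known whenever both $v$ and $v^*$ lie in $D$. Subsets of $V$ and subsets of $V^*$ are trivially prepared.

The procedure **Learn**$(D)$ applies Split recursively until all sets are singletons. It then works back up the recursion, applying FindParents to every node whose parents are not already given. All calls at the same depth run in parallel.

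**Lemma 8.** *If $D$ is convex and prepared, then Learn$(D)$ returns $\mathcal T[D]$ whenever it halts. If $D$ is also admissible, it halts almost surely, and with probability at least $1-1/n$ it uses $O(d\log^2 n)$ cheap rounds.*

**Proof.** See Appendix A. ∎

Two more procedures are needed. The first finds confounders inside an ancestral set, and the second finds a dominating set.

**Lemma 9.** *Let $A$ be an ancestral set of $\mathcal S$ whose directed edges are known. There is a procedure that finds all pure bi-directed edges within $A$. If $\mathcal S$ has degree at most $d$ and $\mathcal T[A^*]$ has at most $w$ sources, it uses $O(d\log n)$ cheap rounds.*

**Proof.** See Appendix A. ∎

**Lemma 10.** *There is a procedure that returns a set $R$ dominating $V$. If $\gamma(\mathcal S)\le w$, then with probability at least $1-1/n$ it uses $O(\log^2n)$ cheap rounds and $|R|=O(w\log n)$.*

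**Proof.** See Appendix A. ∎

> **Algorithm 3: MOSAIC**
>
> 1. Find a dominating set $R$ by Lemma 10. From here on, use $\max(|R|,d+1)$ in place of $w$.
> 2. Find $A=\mathrm{An}(R)$ with the single batch $(V,\{(r,\emptyset):r\in R\})$.
> 3. Run Learn$(A^*)$ to find the directed edges within $A$.
> 4. Find the pure bi-directed edges within $A$ by Lemma 9.
> 5. Run Learn$(A^*\cup V)$ and return the edges among unstarred nodes.

Step 5 is the reason for working in $\mathcal T$. The graph $\mathcal S$ may have many sources and many sinks, but every node of $A^*\cup V$ descends in $\mathcal T$ from the small set $R^*$.

### 4.3 Correctness and number of experiments

**Theorem 11.** *Given $d$ and $w$, MOSAIC and its subroutines solve the following tasks.*

- *(a) If $\mathcal S$ has degree at most $d$ and $\gamma(\mathcal S)\le w$: find all directed edges.*
- *(b) If $\mathcal S$ has degree at most $d$ and $t(\mathcal S)\le w$: find all directed edges and all adjacencies.*
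- *(c) If $\mathcal S$ has degree at most $d$: for any given set $R$ of at most $w$ variables, find $\mathrm{An}(R)$ and all directed edges and adjacencies within it.*
- *(d) If every variable has at most $d$ parents and at most $w$ children, with arbitrary bi-directed edges: for any given set $R$ of at most $w$ variables, find $\mathrm{De}(R)$ and all directed edges within it.*

*In each case the output is always correct and is determined by the experiments performed. With probability $1-O(1/n)$, the algorithm uses $O(d\log^2n)$ rounds and*

$$\tilde O\!\left(\frac nk+\frac{nw}{k^2}\right)$$

*experiments. For fixed $d$, its expected computing time is polynomial in $n$.*

**Proof.** We may increase $w$ to $d+1$ without changing the stated bounds.

*(c)* Run Steps 2–4 with the given $R$. The set $A^*$ is convex because $A$ is ancestral, and the sources of $\mathcal T[A^*]$ lie in $R^*$. Thus $A^*$ is admissible and prepared. Lemmas 8 and 9 give the directed edges and the pure bi-directed edges within $A$, and hence the adjacencies.

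*(b)* Run Steps 3–4 with $A=V$. The sources of $\mathcal T[V^*]$ are the copies of the sinks, so the same argument applies.

*(a)* The starred descendants of $R^*$ in $\mathcal T$ are exactly $A^*$. Since $R$ dominates $V$, Proposition 2 shows that every unstarred node is a descendant of $R^*$. Hence $D=A^*\cup V$ is the set of all descendants of $R^*$. It is therefore convex, and its sources lie in $R^*$.

Every node of $\mathcal T$ has at most $d+1$ children, and at most $d$ parents other than its starred copy. So $D$ is admissible. The variables with both copies in $D$ are those of $A$. The parents in $D$ of such a variable $v$ are $v^*$, its parents in $\mathcal S$, and the nodes $u^*$ with $u\in A$ and $u\leftrightarrow v$ pure. Steps 3–4 have found these, so $D$ is prepared. Lemma 8 now applies to Step 5. By Lemma 10, Step 1 increases $w$ only by a factor $O(\log n)$.

*(d)* One cheap round finds $D=\mathrm{De}(R)\subseteq V$. This set is convex in $\mathcal T$, and the sources of $\mathcal T[D]$ lie in $R$. Bi-directed edges contribute nothing to $\mathcal T[D]$. Thus $D$ is admissible and prepared, and Lemma 8 applies.

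*Cost.* Each case uses $O(d\log^2n)$ cheap rounds with the stated probability, and Lemma 4 bounds the experiments. The computations are graph searches, greedy selections, and the construction in Lemma 3, which takes expected time $k^{O(d)}$.

*Determination.* Let $\mathcal S'$ be any SMCM with the same outcomes on the experiments performed. Run the algorithm on $\mathcal S'$ with the same random choices. It makes the same queries, all with $|K|\le d$, and halts with the same output. By Lemma 3, the answers are correct for $\mathcal S'$. The correctness statements of Lemmas 5–10 use no bound on degrees, sources or $\gamma$. Hence the output is correct for $\mathcal S'$ too. ∎

The last argument also shows that a finished run is correct for any value of $w$. If no bound on $\gamma$ or $t$ is known, one can try $w=1,2,4,\dots$, abandoning a run just before it would exceed the bounds for that $w$. No limit is imposed once $w\ge n$. This costs another factor $O(\log n)$.

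The algorithm does not decide whether a directed edge is accompanied by a bi-directed one. Independencies within experiments cannot always decide this, even for two variables. Kocaoglu et al. (2017) do so by comparing distributions across experiments.

## 5. Lower Bounds

We show that the bounds of Theorem 11 are tight, that $\gamma$ and $t$ are obstacles in every individual model, and that adaptivity and acyclicity are needed. Two variables are **partners** in a design if some panel contains both. With $N$ experiments, the numbers of partners of all variables sum to at most $Nk^2$.

### 5.1 Worst-case optimality

**Theorem 12.** *Let $2\le w\le n/2$. Suppose a randomized adaptive algorithm finds, with probability at least $2/3$, every graph that consists of $w$ disjoint directed paths. Then on some such graph its expected number of experiments is at least*

$$\max\left(\frac{n}{12k},\ \frac{nw}{36k^2}\right).$$

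*This holds even if the model is linear Gaussian and each experiment reveals its exact distribution.*

These graphs have degree at most two, no confounders, and $\gamma=t=w$.

**Proof.** Let $V=\{1,\dots,n\}$. Give variable $i\le w$ the color $i$, and give the other variables independent uniform colors from $\{1,\dots,w\}$. Each color class, in increasing order, forms a directed path.

Set $X_j=X_i+\varepsilon_j$, where $i$ is the predecessor of $j$ and the $\varepsilon_j$ are independent centered Gaussians of variance $j-i$. If $j$ has no predecessor, use $i=0$ and $X_0=0$. Manipulated variables are standard Gaussian. In any experiment, an unmanipulated $j\in O$ obeys the same formula, with $i$ the preceding member of $O$ of its color. So the revealed distribution depends only on which members of $O$ share a color.

Fix $v>w$, all other colors, and the random choices of the algorithm. Consider the *reference run* in which $v$ has a new color of its own. List the partners of $v$ in that run in order of appearance, and put $b=\lfloor w/2\rfloor$.

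Suppose the true color of $v$ differs from the colors of the first $b-1$ listed partners. The true run follows the reference run until $v$ shares a panel with a variable of its color. If that happens, $v$ has at least $b$ partners. If it never happens, the two runs have the same output, which is correct for at most one color of $v$.

Thus at most $b$ of the $w$ colors lead to a correct run in which $v$ has fewer than $b$ partners. So $v$ has at least $b$ partners with probability at least $2/3-b/w\ge1/6$. Summing over $v>w$ gives

$$k\,\mathbb E N\ge\frac{n-w}6,\qquad k^2\,\mathbb E N\ge\frac{(n-w)\,b}6 .$$

The claim follows from $n-w\ge n/2$ and $b\ge w/3$. ∎

### 5.2 A lower bound for every model

Let $\nu_{\rm dir}(\mathcal S)$ be the size of a smallest design that determines the directed edges of $\mathcal S$. Let $\nu_{\rm adj}(\mathcal S)$ be the size of a smallest design that also determines the adjacencies. These designs may be chosen with full knowledge of $\mathcal S$.

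**Theorem 13.** *Every SMCM of degree at most $d$ satisfies*

$$\nu_{\rm dir}\ge\frac{t(\gamma-1)}{k^2}\ge\frac{\gamma(\gamma-1)}{k^2},\qquad \nu_{\rm adj}\ge\frac{t(t-1-d)}{k^2}.$$

**Proof.** Take a design that determines the directed edges. Let $b$ be a sink and $Q$ its set of partners. We claim that $Q\cup\{b\}$ dominates $V$. Otherwise some $u$ is not dominated, and in particular is not adjacent to $b$. Add the edge $u\to b$. This creates no cycle, and we show that it changes no outcome.

The variable $b$ is still a sink, so a trek using the new edge must end at $b$. If this trek contributes to the latent projection in some experiment, its other end lies in $Q$. Deleting its last edge then shows that $Q$ dominates $u$ in $\mathcal S$, which is false. So no outcome changes, contradicting the choice of design.

Every sink therefore has at least $\gamma-1$ partners. Together with $t\ge\gamma$, this gives the first bound.

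For the second bound, let $b,b'$ be non-adjacent sinks and add $b\leftrightarrow b'$. A trek using this edge consists of this edge alone. So no outcome changes unless $b$ and $b'$ are partners. In a design that determines the adjacencies, every sink thus has at least $t-1-d$ partners. ∎

**Corollary 14.** *Let $\mathcal S$ have degree at most $d$, and let $\nu$ be $\nu_{\rm dir}$ or $\nu_{\rm adj}$. Given only $d$, MOSAIC solves the corresponding task with*

$$\tilde O\!\left(\frac nk\,\big(1+\sqrt\nu\big)\right)$$

*experiments, with probability $1-O(1/n)$. Moreover, for fixed $d$ and $k$, the following are equivalent for any family of SMCMs of degree at most $d$:*

1. *$\gamma=O(n^{1-\epsilon})$ for some $\epsilon>0$.*
2. *With probability $1-O(1/n)$, MOSAIC finds the directed edges with $O(n^{2-\epsilon})$ experiments, for some $\epsilon>0$.*
3. *$\nu_{\rm dir}=O(n^{2-\epsilon})$ for some $\epsilon>0$.*

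*The same equivalence holds when adjacencies are included, with $t$ and $\nu_{\rm adj}$.*

**Proof.** Theorem 13 gives $\gamma\le1+k\sqrt{\nu_{\rm dir}}$ and $t\le d+1+k\sqrt{\nu_{\rm adj}}$. Substituting these into Theorem 11, with $w$ found by doubling, proves the bound. The same inequalities show that 3 implies 1. Theorem 11 shows that 1 implies 2. Finally, 2 implies 3 because the experiments of MOSAIC determine its output. ∎

Thus, whenever some design improves on covering all pairs by a polynomial factor, MOSAIC also does, without knowing the model.

### 5.3 Fixed designs and feedback

Without adaptivity or without acyclicity, the exponent of $n$ grows with the degree, even when $\gamma=1$.

**Proposition 15.** *Let $d\ge3$ and $n\ge d$. Suppose an algorithm chooses all its $N$ experiments in advance, possibly at random. If it finds, with probability at least $2/3$, the directed edges of every SMCM of degree at most $d$ with one source and one sink, then $N\ge\frac13(n/k)^{d-2}$.*

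**Proof.** See Appendix A. ∎

For graphs with cycles we again define outcomes by m-separation, as Hyttinen et al. (2013) do.

**Proposition 16.** *Let $q\ge2$ and $n>2q$. Suppose a randomized adaptive algorithm makes at most $N$ experiments. If it finds, with probability at least $2/3$, every strongly connected directed graph in which each variable has $q$ parents and $q$ children, then $N\ge n^{q-1}/(6k^q)$.*

**Proof.** See Appendix A. ∎

## 6. Conclusions and Future Work

We have determined, up to logarithmic factors, the worst-case number of small overlapping experiments needed to learn a bounded-degree SMCM, for every panel size $k\ge d+2$. The domination number governs the cost of finding direct causes. The number of sinks governs the cost of also finding confounded pairs. When these numbers are small, the average variable is measured only polylogarithmically many times. The same is true in any bounded-degree system if only the causes of one outcome, or the effects of one stimulus, are sought.

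Our results count experiments and assume an independence oracle. Dependence transmitted along long paths can be weak, so an experiment may need many samples, and we prove no bound on sample size. We have also not optimized the logarithmic factors or evaluated the algorithm on data. A natural next problem is the trade-off between the number of experiments and the number of samples in each. Another is to find the optimal cost when only some variables can be manipulated.

## Appendix A.

**Proof of Proposition 2.** Part 1 is immediate from the definition of $\mathcal T$.

For Part 2, a trek between $x$ and $y$ consists of directed paths from some $a$ to $x$ and from some $b$ to $y$, where $a=b$ or $a\leftrightarrow b$. These give paths from $x^*$ to $a^*$ and from $b$ to $y$ in $\mathcal T$. If $a=b$ or the bi-directed edge is pure, join them by the edge $a^*\to b$. Otherwise use $a^*\to a\to b$ if $a\to b$ is in $\mathcal S$, and $a^*\to b^*\to b$ if $b\to a$ is in $\mathcal S$.

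Conversely, a path from $x^*$ to $y$ gives two such directed paths in $\mathcal S$. If they are disjoint, the bi-directed edge joins them into a trek. Otherwise let $c$ be the last variable of the first path that lies on the second. The portions from $c$ to $x$ and from $c$ to $y$ form a trek.

For Part 3, the parents of $v^*$ are copies of the children of $v$. The parents of $v$ are copies of $v$ itself, of its parents in $\mathcal S$, and of the variables joined to it by pure edges. These three sets are disjoint. ∎

**Proof of Lemma 3.** We use a cover-free family (see Stinson et al., 2000). This is a family $\mathcal I$ of subsets of $W$ with the following property: for all disjoint $J,L\subseteq W$ with $|J|\le d+1$ and $|L|\le2$, some $I\in\mathcal I$ contains $J$ and avoids $L$.

To construct it, include each variable in a random set independently with probability $(d+1)/(d+3)$. The set serves a given pair $(J,L)$ with probability at least $4e^{-2}/(d+3)^2$. There are at most $(k+1)^{d+3}$ pairs, so $O(d^3\log k)$ independent sets serve them all with probability at least $1/2$. We check the property and redraw if necessary. We then perform the experiments $(W,I)$ for $I\in\mathcal I$.

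Fix $K\subseteq W$ with $|K|\le d$, and let $I\supseteq K$. In $\mathcal S^I$ no edge has an arrowhead in $K$, so no collider is an ancestor of $K$. Hence $a,b\in W\setminus K$ are dependent given $K$ exactly when $\mathcal S^I$ has a trek between them avoiding $K$. If $a\in I$, any such trek is a directed path from $a$ to $b$.

Build a graph $H_K$ on the copies of $W\setminus K$, starting with all edges $a^*\to a$. For every $I\in\mathcal I$ containing $K$, and every ordered pair $(a,b)$ found dependent given $K$ in that experiment, add $a^*\to b$. If $a\in I$, also add $a\to b$ and $b^*\to a^*$. By Proposition 2, every edge $p\to q$ of $H_K$ satisfies $p\leadsto_K q$.

Conversely, take an unblocked path of $\mathcal T$ between copies of variables in $W$, and cut it at every such copy. There are two kinds of pieces.

- A piece from $a$ to $b$, or from $b^*$ to $a^*$, gives a directed path of $\mathcal S$ from $a$ to $b$ with interior outside $W$. This path survives in an experiment with $K\cup\{a\}\subseteq I$ and $b\notin I$.
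- A piece from $a^*$ to $b$, with $a\ne b$, gives a trek with interior outside $W$. This trek survives in an experiment with $K\subseteq I$ and $a,b\notin I$. If $a=b$, the edge is already in $H_K$.

So the ends of every piece are joined by an edge of $H_K$. Reachability in $H_K$ therefore equals $\leadsto_K$ on the copies of $W\setminus K$. Queries with a blocked endpoint have a negative answer. ∎

**Proof of Lemma 4.** By Lemma 3, it suffices to find $O_d(n/k+nw/k^2)$ panels such that the variables of each query lie in one of them.

If $k<2(d+1)$, use one panel for each node–probe pair of each batch. This gives $O_d(nw)=O_d(nw/k^2)$ panels.

Otherwise, for each batch, cut $X$ into groups of at most $\lfloor k/2\rfloor$ nodes and $P$ into groups of at most $\lfloor k/(2d+2)\rfloor$ probes. At most $1+4|X|/k$ and $1+4(d+1)|P|/k$ groups are needed, respectively. Each pair of groups involves a set of at most $k$ variables. The sizes of these sets sum to at most

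$$|X|+(d+1)|P|+8(d+1)|X||P|/k .$$

Over all batches, the sum is $M=O_d(n+nw/k)$. Pack the sets into panels in order, opening a new panel whenever the total size would exceed $k$. Any two consecutive panels have total size above $k$, so at most $1+2M/k$ panels are used. ∎

**Proof of Lemma 5.** The set $U$ is closed under taking children in $D$, and labels never decrease along an edge of $\mathcal T[D]$. So the partition is ordered. A path between two nodes with the same label stays in $D$, and hence keeps that label. So the parts are convex.

Now let $D$ be admissible. The set $D\setminus U$ is ancestral in $\mathcal T[D]$, so it has at most $w$ sources. The set $U$ also has at most $w$ sources: either $U=D$, or its sources are children of the final node of Step 2. The class with label $0$ is ancestral in $\mathcal T[U]$, so it has at most $w$ sources.

If $x$ has label $i\ge1$, every node on a path from $r_i$ to $x$ has label $i$. So $r_i$ is the only source of that class. The total number of sources is at most $10w$, and the bounds on parents and children are inherited from $D$.

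For the sizes, consider three events.

*The estimates are accurate.* By Hoeffding's inequality and a union bound, the following holds with probability at least $7/8$. For every node, the fraction of draws that are its proper descendants is within $1/12$ of the true fraction of $D$.

*The walks finish.* Each walk in Steps 2 and 3 moves, in some partial order, to a uniformly chosen element strictly below the current one. Suppose there are $m\ge1$ such elements, and list them in a linear extension. The $i$-th has at most $i-1$ elements below it. So the expected number of elements below the current one at least halves at each move. A walk is therefore unfinished after $\tau$ moves with probability at most $2n\,2^{-\tau}$. All $8w+1$ walks finish with probability at least $7/8$.

*The sources found cover half of $U$.* Condition on $U$, and imagine that the walks of Step 3 continue until they reach sources of $\mathcal T[U]$. Add one further independent draw $x$ with its own walk. The $8w+1$ endpoints are independent and identically distributed on at most $w$ sources. By symmetry, the last differs from all the others with probability at most $w/(8w+1)<1/8$. Unless this happens, $x$ descends from one of the first $8w$ endpoints. By Markov's inequality, with probability at least $3/4$, at least half of $U$ descends from those endpoints.

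All three events hold with probability at least $1/2$. In that case the class with label $0$ has at most $|D|/2$ nodes. Also $|U|\ge|D|/4$, so $|D\setminus U|\le3|D|/4$. No node of $U$ is heavy, so every class with a positive label has at most $\lfloor5|D|/12\rfloor+1$ nodes. This is at most $3|D|/4$ for all $|D|\ge2$. ∎

**Proof of Lemma 6.** Maintain a set $C$ with two properties:

- some $y\in C\cap Y$ reaches all of $C$ within $H[C]$;
- no edge leads from $C\cap Y$ to $Y\setminus C$.

Initially, $C$ is the set of descendants of the given member of $Y$.

Write $C(h)$ for the descendants of $h$ in $H[C]$, including $h$. Choose a pivot $h\in C$ with $|C(h)|>|C|/2$ such that no child of $h$ in $C$ has this property. Such a pivot exists because $C(y)=C$. There are three cases.

- If $h\notin Y$, then $C(h)$ is disjoint from $Y$. Replace $C$ by $C\setminus C(h)$. The set $C\cap Y$ is unchanged, and paths from $y$ to the remaining nodes avoid $C(h)$.
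- If $h\in Y$ has a child $c\in Y$, then $c\in C$. Replace $C$ by $C(c)$ and $y$ by $c$. An edge from $C(c)\cap Y$ into $Y$ ends in $C$, and hence in $C(c)$.
- If $h\in Y$ has no child in $Y$, return $h$.

The first two cases preserve both properties and at least halve $|C|$. Since $C$ is never empty, the third case occurs within $O(\log n)$ steps. ∎

**Proof of Lemma 7.** We show by induction that every recorded node is a parent of $z$. While this holds, the hypothesis on $z$ ensures that $z$ is not blocked. By Proposition 2(3), no unrecorded parent is blocked either.

For $i<j$, let $H_i$ be $\mathcal T[D_i]$ without its blocked nodes, and let $Y_i=\{y\in H_i:y\leadsto_K z\}$. The set $Y_i$ is ancestral in $H_i$, so it is nonempty exactly when it contains a source of $H_i$. Such a source is either a source of $\mathcal T[D_i]$ or a child of a blocked node of $D_i$. In both cases it belongs to $X$. Thus Step 2 reveals which sets $Y_i$ are nonempty.

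An unrecorded parent of $z$ in $D$ lies in a part before $D_j$, and hence in some $Y_i$. So the algorithm stops only when all parents in $D$ have been recorded.

Suppose it does not stop. Let $i<j$ be the largest index with $Y_i\neq\emptyset$, and let $u$ be the node returned by Lemma 6. Take an unblocked path from $u$ to $z$. It stays in $D$ and never moves to an earlier part. Suppose its second node $p$ is not $z$. Then $p\leadsto_K z$, and each possible position of $p$ gives a contradiction.

- If $p\in D_i$, then $u$ has a child in $Y_i$.
- If $p$ lies in a part strictly between $D_i$ and $D_j$, then $i$ is not the largest index.
- If $p\in D_j$, the rest of the path lies in $D_j$. Its node just before $z$ is a parent of $z$ in $D_j$, and was blocked in Step 1.

Hence $u$ is a parent of $z$. It is not blocked, so it has not been recorded before. ∎

**Proof of Lemma 8.** Subsets of a prepared set are prepared. Correctness follows from Lemmas 5 and 7 by induction up the recursion.

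Suppose $D$ is admissible, so that all sets in the recursion are. Fix a node. Let $Z_j$ be the size of the set containing it at depth $j$, with $Z_j=0$ once that set is a singleton. Lemma 5 gives $\mathbb E Z_{j+1}\le\frac78\,\mathbb E Z_j$. So the depth exceeds $j$ with probability at most $(2n)^2(7/8)^j$. It is therefore finite almost surely, and it is $O(\log n)$ with probability at least $1-1/n$.

It remains to show that each depth takes $O(d\log n)$ cheap rounds. The sets at one depth are disjoint. So it suffices to show that, in each round, a set $D'$ contributes $O_d(|D'|)$ and $O_d(|D'|w)$ to the two sums defining a cheap round.

In Split, use one round for each draw of Step 1, one for each move of Step 2, and one for each simultaneous move of Step 3. Two more rounds compute $U$ and the labels. Each of these $O(\log n)$ rounds is a single batch $(D',P)$ with $K=\emptyset$ in every probe. After duplicates are removed, $|P|\le\min(8w,|D'|)$.

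In FindParents, $|K|\le d$ throughout, so there are at most $d+1$ iterations of $O(\log n)$ rounds each. Every node has at most one probe per round. Use the following batches.

- One batch pairs all probes with the sources of the parts. There are at most $\min(10w,|D'|)$ such sources.
- For each $c\in D'$, one batch consists of $c$ and its children in its own part. Its probes are those for which $c$ is blocked or is the current pivot.

Each node set of the second kind has size at most $w+1$, and their sizes sum to at most $(d+2)|D'|$. Each probe occurs in at most $2d+1$ of these batches. Both sums therefore have the required size. ∎

**Proof of Lemma 9.** Treat all $v\in A$ in parallel. Let $K$ initially consist of the parents of $v$ and its children in $A$. Let $H$ be $\mathcal T[A^*]$ without $v^*$ and without the blocked nodes. Put $Y=\{y\in H:y\leadsto_K v\}$, which is ancestral in $H$.

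Consider an unblocked path from a node of $H$ to $v$. The unstarred parents of $v$ are blocked, so all nodes before $v$ are starred. They lie in $A^*$ because $A$ is ancestral. The path cannot enter $v^*$, whose parents in $A^*$ are blocked. So it stays in $H$ until a last edge $u^*\to v$, and this edge comes from a pure edge $u\leftrightarrow v$.

Consequently, a member of $Y$ with no child in $Y$ is such a node $u^*$. Also, $Y$ is empty exactly when $v$ has no pure edge to $A\setminus K$.

The set $Y$ is nonempty exactly when it contains a source of $H$. The starred children of $v^*$ are blocked, so every source of $H$ is a source of $\mathcal T[A^*]$ or a child of a blocked node. Query these nodes. If $Y$ is nonempty, apply Lemma 6, record the edge $u\leftrightarrow v$, add $u$ to $K$, and repeat. This finds all pure edges at $v$ within $A$.

Under the stated bounds, $K$ contains only variables adjacent to $v$. Thus $|K|\le d$, and there are $O(d\log n)$ rounds. Each round has one batch pairing the sources of $\mathcal T[A^*]$ with all probes, and $O(d^2)$ further queries per variable. So each round is cheap. ∎

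**Proof of Lemma 10.** By Proposition 2, $\{x\}$ dominates $y$ exactly when $x^*\leadsto y$. Start with $R=\emptyset$, and let $U$ be the set of variables not yet dominated. Repeat the following phase until $U$ is empty.

1. Draw $m=\lceil50(w+3)\ln n\rceil$ variables from $U$, uniformly and independently.
2. Query all of $V^*$ against the draws. At $w$ draws per round, this takes $O(\log n)$ cheap rounds.
3. Choose $w$ variables one at a time, each dominating as many of the remaining draws as possible. Add them to $R$, and update $U$ in one more cheap round.

Each phase shrinks $U$, so the procedure ends with a dominating set.

Suppose $\gamma\le w$. Then each greedy choice dominates at least a fraction $1/w$ of the remaining draws. The $w$ choices together dominate at least a fraction $1-1/e>0.6$ of the draws.

Apply Hoeffding's inequality to each of the at most $n^w$ possible choices. Except with probability $n^we^{-m/50}\le n^{-3}$, no choice dominates a fraction of the draws that exceeds its fraction of $U$ by more than $0.1$. In that case the phase at least halves $U$. So with probability at least $1-1/n$ there are at most $\log_2n+1$ phases. ∎

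**Proof of Proposition 15.** Put $q=d-2$. Let $\mathcal S$ have edges $a\to c_i\to b$ for $i=1,\dots,q$, followed by a directed path from $b$ through all remaining variables. Let $\mathcal S'$ also have the edge $a\to b$. Both graphs have degree at most $d$, one source and one sink.

Suppose a panel omits some $c_i$, which is then not manipulated. Any use of $a\to b$ in a directed path or a trek can be replaced by $a\to c_i\to b$, shortening the result if it repeats a variable. So the two manipulated graphs have the same latent projection, and the outcomes agree.

Now name the variables by a uniformly random permutation, and choose between $\mathcal S$ and $\mathcal S'$ by a fair coin. A given panel contains all the $c_i$ with probability at most $(k/n)^q$. The success probability is therefore at most $\frac12+\frac12N(k/n)^q$. This is at least $2/3$ only if $N\ge\frac13(n/k)^q$. ∎

**Proof of Proposition 16.** Arrange the variables on a circle in uniformly random order. Draw an edge from each variable to each of the next $q$.

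Suppose a panel $O$ contains no $q$ consecutive variables. Then the unmeasured variables form a directed cycle, and every measured variable has an unmeasured parent and an unmeasured child. So for distinct $x\in O$ and $y\in O\setminus I$, the manipulated graph has a directed path from $x$ to $y$ with unmeasured interior. Such pairs are m-connected given every subset of the other measured variables.

Now let $x,y\in I$, and let $Z$ be a conditioning set. If $Z$ contains an unmanipulated variable $z$, take such paths from $x$ and from $y$ to $z$. Joining them where the first path first meets the second gives an m-connecting path. If $Z\subseteq I$, every path between $x$ and $y$ has a collider, and no collider is an ancestor of $Z$. So $x$ and $y$ are m-separated.

The outcome of such an experiment thus depends only on $(O,I)$. Fix the random choices of the algorithm, and consider the run in which it always receives this outcome, stopped after at most $N$ experiments. The probability that one of its panels contains $q$ consecutive variables is at most $Nn(k/n)^q$.

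If none does, this run is the true run. Its output is fixed, and is correct with probability at most $1/2$, since a graph and its reversal are distinct and equally likely. Hence $2/3\le1/2+Nn(k/n)^q$, which gives the claim. ∎
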